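# Exponentially many switching windows for nearly complete resets of globally coupled spiking neurons with weak Cauchy noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an infinite population of excitable quadratic integrate-and-fire neurons with instantaneous global pulse coupling and Cauchy white noise of intensity $\Gamma$, at any coupling above the weak-noise threshold of bistability. The population starts in a Lorentzian state, for example in one of its two stable steady states. All neurons except a fraction $\delta$ are then reset to a Lorentzian voltage distribution, whose half-width is fixed in an explicit range and whose center varies over a bounded interval. We count the windows of centers that lead to the high-activity state. For $\delta=0$ the dynamics stays on the Ott-Antonsen manifold, and at weak noise there is one window. We prove that for every sufficiently small $\delta>0$ there are at least $e^{c/\Gamma}$ windows as $\Gamma\to0$. On average over a compact family of nondegenerate initial states and widths, there are at most $\exp[C\Gamma^{-1}\ln(1/\Gamma)]$. Consequently, a polynomial criterion in the initial order parameters that decides the outcome needs an exponentially large degree or exponentially high harmonics.

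## I. Introduction

Much of what is known analytically about collective activity in spiking networks comes from the theory of coupled phase oscillators. The invariant manifold found by Ott and Antonsen (OA) [1] gives two closed equations for populations of theta neurons and of quadratic integrate-and-fire (QIF) neurons, with Lorentzian heterogeneity [2,3] or with Cauchy noise [4]. When these equations are bistable, the stable manifold of a planar saddle separates low from high activity.

Pietras, Cestnik and Pikovsky [5], building on Ref. [6], derived an exact six-dimensional system for initial states outside the OA manifold. They found that the attractors lie on the manifold, and that the additional variables matter for deciding which attractor is reached. To illustrate this, they reset a fraction of the neurons and computed the basins numerically. They also gave an example in which projecting the initial state onto the OA manifold, by means of its Kuramoto order parameter, predicts the correct attractor. One may therefore hope for a further reduction, in which a refined projection or a formula in a few order parameters replaces the integration of the transient.

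Here we prove a lower bound on the complexity of such a rule. We use the Lorentzian resetting protocol of Ref. [5], Sec. VI B, in which a fraction $1-\delta$ of the neurons is moved to a distribution centered at $v_0$. Let $\mathcal N$ be the number of intervals of $v_0$ that lead to high activity. For fixed coupling above the threshold of bistability, reset widths in an explicit range, and $\Gamma\to0$, we show that

$$
\mathcal N=1\quad\text{for }\delta=0,\qquad\qquad \mathcal N\ge e^{c/\Gamma}\quad\text{for fixed small }\delta>0 .
$$

An averaged upper bound shows that the exponent is correct up to a factor $\ln(1/\Gamma)$.

Several earlier observations are related. For noise-free identical oscillators, chaos on the three-dimensional Watanabe-Strogatz manifolds [7] was seen numerically in Josephson arrays [8]. Chaos has also been computed for a few coupled theta neurons [9]. Final-state uncertainty occurs on the OA manifold when the network is periodically forced [10], and homoclinic tangles are a classical source of fractal basins in forced double wells [11]. Our network is autonomous, and all trajectories that we consider come to rest. Its behavior is thus an instance of doubly transient chaos [12]. We are not aware of earlier bounds on the number of basin components off the OA manifold.

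The proof uses three standard tools: Melnikov's method [13], topological horseshoes [14], and isolating blocks [15]. The steps specific to this problem are a change of variables that keeps the perturbation bounded even when the spared neurons are fully synchronized, a proof that the Melnikov function is nontrivial at every admissible coupling, and the passage from the noise-free horseshoe to the basins at $\Gamma>0$.

Section II introduces the protocol and states the result. Section III treats the asymptotic states and the complete reset. In Section IV we analyze the noise-free dynamics off the OA manifold. Sections V and VI contain the lower and the upper bound, and Section VII describes consequences and limitations.

## II. Resetting of globally coupled spiking neurons

### A. Mean-field equations

The neurons obey

$$
\dot v_k=v_k^2+I(t)+\Gamma\xi_k(t),\qquad I=I_0+\kappa\pi R,
$$

where the $\xi_k$ are independent Cauchy white noises and $R$ is the firing rate. We work in the thermodynamic limit. The neurons are excitable, $I_0<0$, and we rescale voltage and time so that $I_0=-1$.

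For $\operatorname{Im}w>0$, let $W_w(v)=\pi^{-1}\operatorname{Im}w/|v-w|^2$ be the Lorentzian with center $\operatorname{Re}w$ and half-width $\operatorname{Im}w$. Under a given input this density remains Lorentzian, with $\dot w=w^2+I+i\Gamma$, and its firing rate is $\operatorname{Im}w/\pi$ [4,5]. For a given input the kinetic equation is linear, so a mixture of Lorentzians evolves component by component, cf. Ref. [16].

The population starts in a state $W_{w_0}$. At $t=0$ a fraction $1-\delta$, called $\varepsilon$ in Ref. [5], is reset to $W_{v_0+ix}$. Afterwards the density is $(1-\delta)W_w+\delta W_{\tilde w}$, where

$$
\begin{gathered}
\dot w=w^2+I+i\Gamma,\qquad \dot{\tilde w}=\tilde w^2+I+i\Gamma,\\
I=-1+\kappa\big[(1-\delta)\operatorname{Im}w+\delta\operatorname{Im}\tilde w\big],\qquad w(0)=v_0+ix,\quad \tilde w(0)=w_0 .
\end{gathered}\tag{1}
$$

This is the exact dynamics of Ref. [5] for these initial conditions. All results below concern Eq. (1).

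Write $w=V+ir$ and $\mu=(\tilde w-w)/(\tilde w-\bar w)$. Then $|\mu|<1$ and $\tilde w=\bar w+2ir/(1-\mu)$, and Eq. (1) becomes

$$
\begin{aligned}
\dot r&=2rV+\Gamma,\\
\dot V&=V^2-r^2+\kappa r-1+2\delta\kappa r\operatorname{Re}\frac{\mu}{1-\mu},\\
\dot\mu&=\mu\Big[2ir-\frac{\Gamma}{r}(1-\mu)\Big].
\end{aligned}\tag{2}
$$

The plane $\mu=0$ carries the OA dynamics. The modulus $\rho=|\mu|$ satisfies

$$
\dot\rho=-\frac\Gamma r\rho\,(1-\operatorname{Re}\mu)\le-\frac\Gamma r\rho(1-\rho).\tag{3}
$$

### B. Energy and steady states

Introduce

$$
Y=V+\frac{\Gamma}{2r},\qquad \Pi_\Gamma(r)=r-\frac1r-\kappa\ln r+\frac{\Gamma^2}{12r^3},\qquad E_\Gamma=\frac{Y^2}{r}+\Pi_\Gamma(r).
$$

On the OA manifold, $\dot r=2rY$ and $\dot Y=Y^2-2\Gamma Y/r-r^2\Pi_\Gamma'(r)$. For the full system, differentiation gives

$$
\dot E_\Gamma=-\frac{4\Gamma Y^2}{r^2}+4\delta\kappa Y\operatorname{Re}\frac{\mu}{1-\mu}.\tag{4}
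$$

The OA dynamics is therefore a damped motion in the potential $\Pi_\Gamma$. The critical points of the potential solve $r^2(r^2-\kappa r+1)=\Gamma^2/4$. At weak noise there is only one if $\kappa<2$. We assume $\kappa>2$ and put

$$
r_\pm=\tfrac12\big(\kappa\pm\sqrt{\kappa^2-4}\big).
$$

For small $\Gamma>0$ the potential is a double well, and it tends to $+\infty$ at $0$ and at $\infty$. Its minima are the *low state*, with $w\approx-1+i\Gamma/2$, and the *high state*, with $w\approx ir_+$. Both are asymptotically stable in Eq. (2), because the linearization is block triangular and $\mu$ contributes the eigenvalues $\pm2ir-\Gamma/r$. The maximum $r_s\approx r_-$ is a saddle, whose energy we denote by $E_s$.

For $\Gamma=0$ the energy is conserved on the OA manifold. The saddle $(r,V)=(r_-,0)$ then has a homoclinic loop around the center $(r_+,0)$, given by

$$
V^2=G(r):=1-r^2+E_sr+\kappa r\ln r,\qquad r_-<r\le r_m .\tag{5}
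$$

Here $r_m>r_+$ is defined by $\Pi_0(r_m)=\Pi_0(r_-)$. Since $\Pi_0(0^+)=-\infty$, every trajectory in $r>0$ either stays inside the loop, or tends to the saddle, or tends to $(0,-1)$.

### C. Switching windows

Fix a number $v_{\max}$ larger than all values of $|V|$ on the loop. A *switching window* is a connected component of the set of $v_0\in[-v_{\max},v_{\max}]$ for which the solution of Eq. (1) tends to the high state. Let $\mathcal N(w_0,x)$ be the number of windows.

**Theorem.** *Let $\kappa>2$, and let $\mathcal K$ be a compact set of pairs $(w_0,x)$ with $\operatorname{Im}w_0\ge0$ and $r_-<x<r_m$. There is $\delta_0>0$ such that for each $\delta\in[0,\delta_0]$ there are positive constants $\Gamma_0,c,C$ with the following properties for $0<\Gamma\le\Gamma_0$.*

*(a) If $\delta=0$, then $\mathcal N=1$ for all $(w_0,x)\in\mathcal K$ with $\operatorname{Im}w_0>0$.*

*(b) If $\delta>0$, then $\mathcal N\ge e^{c/\Gamma}$ for all $(w_0,x)\in\mathcal K$ with $\operatorname{Im}w_0>0$. The same bound holds for the number of intervals leading to the low state.*

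*(c) If $\operatorname{Im}w_0>0$ on all of $\mathcal K$, then*

$$
\int_{\mathcal K}\mathcal N\,d^2w_0\,dx\le\exp\big[C\Gamma^{-1}\ln(1/\Gamma)\big].
$$

Part (b) is uniform up to the real axis, so it covers a start from the low state as well as from the high state. Since $r_-r_+=1$, the half-width $x=1$ used in Ref. [5] is admissible for every $\kappa>2$.

In the proofs, $\kappa$, $\mathcal K$ and $v_{\max}$ are fixed first, then the auxiliary regions of Section III, then $\delta$, and finally $\Gamma$. Constants $c$ and $C$ may change from line to line, but they never depend on $\Gamma$.

## III. Asymptotic states

### A. A bounded form of the perturbation

The last term in the equation for $V$ is unbounded as $\rho\to1$. This limit cannot be avoided, because a start from the low state has $1-\rho=O(\Gamma)$. Up to a bounded remainder, however, the term is a total derivative. Let

$$
A(\mu)=\arg(1-\mu)\in[-\pi/2,\pi/2],\qquad U=V+\delta\kappa A(\mu).
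$$

Equation (2) gives $\dot A=-2r\operatorname{Re}[\mu/(1-\mu)]+(\Gamma/r)\operatorname{Im}\mu$. Hence

$$
\dot r=2rV+\Gamma,\qquad \dot U=V^2-r^2+\kappa r-1+\delta\kappa\frac\Gamma r\operatorname{Im}\mu,\qquad V=U-\delta\kappa A(\mu).\tag{6}
$$

Write $z=(r,U)$ and

$$
X(r,V)=\Big(2V,\ \frac{V^2-r^2+\kappa r-1}{r}\Big).
$$

On compact subsets of $r>0$ we have, uniformly in $\mu$,

$$
\dot z=rX(z)+O(\delta+\Gamma).\tag{7}
$$

We call $\dot z=rX(z)$ the unperturbed system.

### B. Confinement and convergence

Fix a small $r_0>0$ and define the trap

$$
\mathcal T=\{\Gamma/5\le r\le r_0,\ |U+1|\le1/2\}.
$$

It is forward invariant for small $\delta$ and $\Gamma$. Indeed, in the trap $-2\le V\le-1/4$, so $\dot r>0$ at $r=\Gamma/5$ and $\dot r<0$ at $r=r_0$. On the other two sides, $\dot U=U^2-1+O(r_0+\delta)$ points inward.

**Lemma 1.** *There is a compact set $K_1\subset\{r>0\}$ such that, for small $\delta\ge0$ and small $\Gamma>0$, every trajectory of the protocol stays in $K_1$ as long as it has not entered $\mathcal T$. It converges to the low state, the high state or the saddle.*

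*Proof.* Take a closed rectangle $\mathcal R\subset\{r>0\}$ whose interior contains the loop, the saddle and all initial points. By Section II B, an unperturbed trajectory starting in $\mathcal R$ lies, at some time $t\ge1$, in the interior of $\mathcal R$ or in $\{0<r<r_0,\ |U+1|<1/2\}$.

By compactness and Eq. (7), there are $T_0$ and $K_1$ with the following property. Every perturbed trajectory starting in $\mathcal R$ reaches $\mathcal R\cup\mathcal T$ at a time in $[1,T_0]$, and stays in $K_1$ until then. Iteration proves the confinement.

Equation (3) now shows that $\mu\to0$ exponentially. The last term of Eq. (4) is thus integrable, and $E_\Gamma$ converges. The limit set is a connected invariant set of the OA dynamics on which $E_\Gamma$ is constant. By Eq. (4), it is an equilibrium. ∎

### C. Complete reset

We prove part (a). For $\delta=0$, the pair $(r,V)$ follows the OA dynamics.

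First, a trajectory that reaches $r=r_s$ ends in the low state. It crosses with $Y<0$. If its energy falls below $E_s$ while $r<r_s$, it is confined to the low well. Otherwise it cannot turn before reaching $r=r_0$, where

$$
Y^2=r_0\big(E_\Gamma-\Pi_\Gamma(r_0)\big)=1+O(r_0|\ln r_0|)+O(\Gamma^2/r_0^2).
$$

If $r_0$ was chosen small, the trajectory is then in the trap, whose only equilibrium is the low state.

A trajectory that tends to the saddle must therefore keep $r>r_s$. It lies on the part of the stable manifold that approaches from the right without crossing $r_s$. Along this part $E_\Gamma>E_s$, so it can turn only beyond the high well, where $\Pi_\Gamma'>0$. Every turning point is thus a maximum of $r$, and there is at most one. Consequently this part of the stable manifold meets the line $r=x$ at most twice.

The two basins are open, so the outcome changes at most twice as $v_0$ varies. For small $\Gamma$, the value $v_0=0$ has $E_\Gamma<E_s$ and leads to the high state. The values $\pm v_{\max}$ lead into the trap, by comparison with $\Gamma=0$. Hence $\mathcal N=1$. ∎

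### D. Passage near the saddle

The field $X$ has eigenvalues $\pm\lambda$ at $(r_-,0)$. Let $a$ and $b$ be affine coordinates along the unstable and the stable eigenvector, scaled so that $r-r_-=2a+b$. Fix a small square

$$
B=\{|a|\le\beta,\ |b|\le\beta\},
$$

on which the derivatives of $X$ and $rX$ are close to their values at the saddle.

By Eq. (7), for small $\delta$ and $\Gamma$ and for any $\mu$, trajectories cross the faces $b=\pm\beta$ strictly inward and the *exit faces* $a=\pm\beta$ strictly outward. The face $a=\beta$ lies in $r>r_s$, and the face $a=-\beta$ lies in $r<r_s$.

**Lemma 2.** *Let $\Gamma>0$. Consider a continuous path of states $(z,\mu)$ with $z\in B$ and $|\mu|<1$. Suppose that the trajectories of its two ends leave $B$ through opposite faces. Then the path meets both basins.*

*Proof.* The points of the path that leave through $a=\beta$ and through $a=-\beta$ form disjoint, nonempty, relatively open sets. A boundary point of the first set belongs to neither, so it never leaves $B$. It is a limit of points that leave through $a=\beta$ at times tending to infinity.

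By Eq. (3), the values of $\mu$ at these exits tend to zero. The exit states therefore accumulate at a state $(z_*,0)$ whose entire past lies in $B$. By Eq. (4), this past tends to the saddle, and $E_\Gamma(z_*)<E_s$. Since $r>r_s$ at $z_*$, this state belongs to the basin of the high state. The basin is open, so it contains points of the path.

The same argument with the other face gives points in the basin of the low state. ∎

For part (b), it now suffices to produce many disjoint intervals of $v_0$ that are carried to such paths.

## IV. Noise-free dynamics off the OA manifold

### A. Reduction to a periodic system

Write $\mu=\rho e^{2is}$. Then $\dot s=r+\Gamma\operatorname{Im}\mu/(2r)$, so for small $\Gamma$ we can use $s$ as time on compact subsets of $r>0$. There

$$
\frac{dz}{ds}=X\big(r,\ U-\delta\kappa A(\rho e^{2is})\big)+O(\Gamma),\qquad \frac{d\rho}{ds}=O(\Gamma).\tag{8}
$$

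For $\Gamma=0$ the modulus $\rho$ is constant, and Eq. (8) is a planar system with period $\pi$. We call it the *frozen system*. It is also defined at $\rho=1$, where $A$ is a sawtooth function of $s$ with jumps at $s\in\pi\mathbb Z$.

The function $A$ is bounded, and it is uniformly continuous away from $\mu=1$. Hence

$$
\int_0^\pi\ \sup_{|\rho-\rho_*|\le\nu,\ 0\le\rho\le1}\big|A(\rho e^{2is})-A(\rho_*e^{2is})\big|\,ds\to0\qquad(\nu\to0),\tag{9}
$$

uniformly in $\rho_*$. By Gronwall's inequality, true trajectories approach frozen ones as $\Gamma\to0$ and $\rho\to\rho_*$. The convergence is uniform over bounded spans of $s$ and over frozen trajectories in a compact subset of $r>0$.

Let $P_\rho$ be the frozen period map from $s=0$ to $s=\pi$. It is analytic in $(z,\delta)$, and its derivatives in these variables depend continuously on $\rho\in[0,1]$. For $\rho<1$ it is analytic in $\rho$ as well.

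For small $\delta$, uniformly in $\rho$, the map $P_\rho$ has a saddle fixed point in $B$. By the stable manifold theorem, the points whose frozen trajectories stay in $B$ for $s\ge0$ form an analytic graph

$$
W^s_{\rm loc}=\{a=h_\rho(b)\},
$$

which depends analytically on $\rho<1$. The points that stay in $B$ for $s\le0$ form a graph $W^u_{\rm loc}$ over $a$.

### B. Splitting of the loop

Let $z_h(s)=(r_h(s),V_h(s))$ be the homoclinic solution of $z'=X(z)$ with $r_h(0)=r_m$. Define

$$
\ell(s)=\ln\frac{r_h(s)}{r_-},\qquad L(s)=\sum_{j\in\mathbb Z}\ell(s+j\pi)=\sum_{n\in\mathbb Z}L_ne^{2ins}.
$$

Take a short segment transverse to the loop at $z_h(\sigma)$. The unstable and stable manifolds of $P_\rho$ that continue the loop meet this segment at points $z^u$ and $z^s$.

We compute their separation by Melnikov's method [13]. Differentiating $\nabla E_0\cdot X=0$ with respect to $V$, and using $\partial_VE_0=2V/r=\ell'$, we find $\nabla E_0\cdot\partial_VX=-\ell''$ on the loop. At $\delta=0$, the variational equation for the solutions through $z^u$ and $z^s$ therefore gives

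$$
\frac{d}{ds}\big[\nabla E_0(z_h(s+\sigma))\cdot\partial_\delta z\big]=\kappa\,\ell''(s+\sigma)A(\rho e^{2is}).
$$

The bracket tends to zero as $s\to-\infty$ and $s\to+\infty$, respectively, because $\partial_\delta z$ stays bounded and $\nabla E_0$ vanishes at the saddle. Integrating, and inserting $A(\rho e^{2is})=-\sum_{n\ge1}n^{-1}\rho^n\sin2ns$, we obtain

$$
E_0(z^u)-E_0(z^s)=\delta M_\rho(\sigma)+O(\delta^2),\qquad M_\rho(\sigma)=\pi\kappa\sum_n2in\,L_n\rho^{|n|}e^{2in\sigma}.\tag{10}
$$

The error is uniform for $\rho\in[0,1]$ and bounded $\sigma$.

### C. Nontriviality of the splitting

The loop is not available in closed form, so we do not compute the $L_n$. We locate a complex zero of $r_h$ instead.

**Lemma 3.** *For every $\kappa>2$, the function $L$ is not constant.*

*Proof.* Continue the function $G$ of Eq. (5) to the upper half-plane. It has a double zero at $r_-$ and a simple zero at $r_m$. We take its third divided difference at the nodes $r_-,r_-,r_m,r$. The quadratic part of $G$ drops out, and the formula

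$$
r\ln r=\int_0^\infty\Big(\frac r{1+\tau}-1+\frac\tau{r+\tau}\Big)d\tau
$$

yields

$$
\frac{G(r)}{(r-r_-)^2}=\kappa\int_0^\infty\frac{r_m-r}{r+\tau}\,\frac{\tau\,d\tau}{(r_-+\tau)^2(r_m+\tau)} .\tag{11}
$$

For $\operatorname{Im}r>0$, the integrand has negative imaginary part. Hence $G=(r-r_-)^2q^2$ with a holomorphic function $q$ that satisfies $\operatorname{Re}q>0>\operatorname{Im}q$. Define

$$
S(r)=-\int_{r_m}^r\frac{du}{2(u-r_-)q(u)} .
$$

Since $r_h'=2V_h$, the restriction of $S$ to $(r_-,r_m]$ is the inverse of $r_h$ on $s\ge0$.

The map $S$ is injective in the upper half-plane. Indeed, the variable $\zeta=\ln(r-r_-)$ ranges over a convex strip, on which $dS/d\zeta=-1/(2q)$ has negative real part. The map is continuous up to the real axis, except at $r_-$, and its boundary values are as follows.

- The interval $(r_-,r_m]$ goes to $[0,\infty)$. On $(r_m,\infty)$ the function $q$ is negative imaginary, and so is $S$.
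- Near $r_-$, the function $S+\lambda^{-1}\ln(r-r_-)$ is holomorphic and real on the real axis, because $\lambda=2q(r_-)$. Since $q>0$ on $[0,r_m)$, it follows that $\operatorname{Im}S=-\pi/\lambda$ on $[0,r_-)$.
- For $r<0$ we have $\operatorname{Im}G=\pi\kappa r<0$. Thus $S'=1/[2(r_--r)q]$ has positive real and imaginary parts, and $\operatorname{Im}S<-\pi/\lambda$.
- At infinity, $q=-i+O(\ln|r|/|r|)$. Hence $S=-\frac i2\ln r+iC_0+o(1)$ with real $C_0$.

The last two items give $\operatorname{Re}S(0)>\lim_{r\to-\infty}\operatorname{Re}S(r)=\pi/2$.

Consider the half-strip

$$
D=\{\operatorname{Re}s>0,\ -\pi/\lambda<\operatorname{Im}s<0\}.
$$

It meets the image of $S$ and contains no boundary value of $S$, so it lies in the image. The inverse of $S$ is bounded on $D$, because $\operatorname{Im}S\to-\infty$ at infinity. It has real boundary values on the two sides of $D$ that lie on the coordinate axes.

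By Schwarz reflection, $r_h$ extends to a bounded holomorphic function in the strip $|\operatorname{Im}s|<\pi/\lambda$. The logarithmic behavior of $S$ at $r_-$ shows that $r_h-r_-=O(e^{-\lambda|\operatorname{Re}s|})$ uniformly in this strip. Therefore the product

$$
\prod_{j\in\mathbb Z}\frac{r_h(s+j\pi)}{r_-}
$$

is holomorphic there, and the product over $j\ne0$ is bounded. On the real axis the full product equals $e^{L(s)}>0$.

Finally, $G(0)=1$ gives $S'(0)=1/2$. For small $\tau>0$, the point $S(i\tau)=S(0)+i\tau/2+o(\tau)$ thus lies in $D$, and at this point $r_h=i\tau$. The product tends to zero as $\tau\to0$, so it is not constant. ∎

By Lemma 3, $M_\rho$ is nonzero for every $\rho\in(0,1]$. It has mean zero and is continuous in $(\rho,\sigma)$. For any $\rho_1>0$, its maximum and its minimum are therefore bounded away from zero for $\rho\in[\rho_1,1]$.

Apply Eq. (10) over one period of $\sigma$, chosen so late that $z_h(\sigma)\in\frac14B$ from then on. We conclude that for all sufficiently small $\delta>0$, uniformly in $\rho\in[\rho_1,1]$:

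> **(H)** After one circuit of the loop, the unstable manifold of $P_\rho$ contains a compact arc in the interior of $\frac12B$ whose ends lie on opposite sides of $W^s_{\rm loc}$.

We shall not need the intersection to be transverse.

### D. Doubling of paths

Fix $\delta$ and $\rho_*$ for which (H) holds, and write $P=P_{\rho_*}$. For $z\in B$, let $\tau(z)$ be the exit time of the frozen trajectory starting at $s=0$. Put

$$
F(z)=\pm\frac1{1+\tau(z)},
$$

with the sign of the exit face, and put $F=0$ if there is no exit. Exits are transverse, so $F$ is continuous. It vanishes exactly on $W^s_{\rm loc}$ and has opposite signs on the two sides.

We use the following *cutting argument* twice. Suppose that the ends of a path in $B$ leave through opposite faces before time $T$. Then there is a subpath on which $F$ runs from $-1/(1+T)$ to $1/(1+T)$ and stays between these values. This subpath remains in $B$ up to time $T$, and at that time it joins the two exit faces.

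**Lemma 4.** *There are $\eta>0$, an integer $m$, and a compact set $K_2\subset\{r>0\}$ with the following property. Every path in $B$ that joins $\{F\le-\eta\}$ to $\{F\ge\eta\}$ has two disjoint subpaths whose frozen trajectories stay in $K_2$ for $0\le s\le m\pi$. Their images under $P^m$ lie in $\frac12B$ and join $\{F\le-2\eta\}$ to $\{F\ge2\eta\}$.*

*Proof.* Let $\gamma_1$ be the arc in (H), and let $\gamma_0$ be a short arc of $W^u_{\rm loc}$ around the fixed point. These arcs are disjoint, and $F$ has opposite signs at the ends of each. Choose $\eta$ so that $|F|>2\eta$ at all four ends. For a large $k$, the preimages $P^{-k}\gamma_0$ and $P^{-k}\gamma_1$ are arcs of $W^u_{\rm loc}$ over disjoint intervals of $a$.

Points with $|F|\ge\eta$ have bounded exit times. For large $j$, the cutting argument thus gives a subpath that stays in $B$ up to time $j\pi$ and then joins the exit faces. By compactness, points whose past of length $j\pi$ lies in $B$ are uniformly close to $W^u_{\rm loc}$ when $j$ is large.

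In the image of this subpath, take pieces that run exactly over the two intervals of $a$. They are close to $P^{-k}\gamma_0$ and $P^{-k}\gamma_1$, and their ends are close to the ends of these arcs. If $j$ is large enough, independently of the path, their images under $P^k$ have the required properties. Set $m=j+k$. ∎

## V. Lower bound at weak noise

We now prove part (b). We first bring an interval of resets to the saddle, and then double it repeatedly until the noise has changed $\rho$ appreciably.

### A. The first passage

The initial value of $\mu$ is

$$
\mu(0)=1-\frac{2ix}{w_0-v_0+ix}.\tag{12}
$$

It is not real when $v_0\ne\operatorname{Re}w_0$. Given $(w_0,x)\in\mathcal K$, the line $r=x$ meets the loop at two points, $V=\pm\sqrt{G(x)}$. At least one of these values differs from $\operatorname{Re}w_0$. Take a short closed interval $J_0$ around it. On $J_0$ the modulus $\rho=|\mu(0)|$ is bounded below, and the initial phase can be chosen as an analytic function $s_0(v_0)\in(-\pi,0)$.

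Consider first $\delta=\Gamma=0$. Choose $j_0$ large and then $J_0$ short. At time $s=j_0\pi$, all trajectories from $J_0$ lie in the interior of $\frac12B$, close to a point of $W^s_{\rm loc}$ other than the saddle. The two ends have energies on opposite sides of $E_s$, so they lie on opposite sides of $W^s_{\rm loc}$.

These properties persist for the frozen trajectories with small $\delta$ and nearby $(w_0,x)$. A finite cover of $\mathcal K$ gives a common lower bound $\rho_1$ for the moduli and a common bound on $\delta$. We choose $\delta_0$ below this bound, and so small that (H) holds on $[\rho_1,1]$.

Fix $0<\delta\le\delta_0$. By compactness, it is enough to prove (b) in a neighborhood of an arbitrary point $(w_*,x_*)\in\mathcal K$.

For this point, evaluate $a-h_{\rho(v_0)}(b)$ on the frozen trajectory at $s=j_0\pi$. The result is a real-analytic function of $v_0\in J_0$. If $\operatorname{Im}w_*>0$, this holds because $\rho(v_0)<1$. If $w_*$ is real, it holds because $\rho\equiv1$ and $s_0(v_0)$ avoids the jumps of $A$.

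This function has opposite signs at the ends of $J_0$, so it changes sign at an isolated zero $v_*$. Put $\rho_*=\rho(v_*)$, and take $F,\eta,m,K_2$ from Section IV D.

### B. Iteration

Call a path of states *crossing* if it lies on a section $s\in\pi\mathbb Z$, has $z\in B$, and joins $\{F\le-\eta\}$ to $\{F\ge\eta\}$. By Eq. (9) and the margins in Lemma 4, there is $\nu>0$ with the following properties. If $\Gamma\le\nu$, and if $|\rho-\rho_*|\le\nu$ along a crossing path, then under the true dynamics:

1. two disjoint subpaths are crossing again after $s$ has advanced by $m\pi$, and meanwhile they stay in a fixed compact subset of $r>0$;
2. the ends of the path leave $B$ through opposite faces.

Choose a closed interval $J$ around $v_*$ so short that $|\rho(v_0)-\rho_*|<\nu/4$ on it and that it contains no other zero. After time $j_0\pi$, the frozen trajectories of its ends leave $B$ through opposite faces, both before some time $j_1\pi$.

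Now let $(w_0,x)$ be close to $(w_*,x_*)$, with $\operatorname{Im}w_0>0$, and let $\Gamma>0$ be small. By Eq. (9), the true trajectories from $J$ lie in $B$ at time $j_0\pi$, and those of the two ends behave in the same way. Their initial moduli satisfy $|\rho-\rho_*|<\nu/2$. The cutting argument, applied to the true exit times, gives a subinterval of $J$ that is crossing at $s=j_1\pi$.

Along all the trajectories selected so far, and along those selected by property 1, Eq. (8) gives $|d\rho/ds|\le C\Gamma$. We can therefore apply property 1 repeatedly, $n$ times in all, provided that

$$
C\Gamma\pi\,(1+j_1+nm)\le\nu/2 .
$$

For small $\Gamma$ this allows $n\ge c/\Gamma$. We obtain $2^n$ disjoint intervals of $v_0$, each of which is carried to a crossing path.

By property 2 and Lemma 2, each of these intervals contains a value leading to the high state and a value leading to the low state. It therefore contains an endpoint of a switching window. A window has two endpoints, so

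$$
\mathcal N\ge2^{n-1}.
$$

The same count applies to the low state. This proves part (b). ∎

## VI. Upper bound

We turn to part (c). By Lemma 1, every endpoint of a window, other than $\pm v_{\max}$, converges to the saddle. Let $\mathcal Z$ be the set of all $(v_0,w_0,x)\in[-v_{\max},v_{\max}]\times\mathcal K$ whose trajectories converge to the saddle. These trajectories never enter the trap, so they stay in $K_1$. Since $\operatorname{Im}w_0$ is bounded below, they also satisfy $\rho\le\rho_2<1$ with a fixed $\rho_2$.

### A. Duration of the transient

We claim that every trajectory from $\mathcal Z$ stays in $B$ after a time

$$
T=C\Gamma^{-1}\ln(1/\Gamma).
$$

Equation (3) gives $\rho(t)\le Ce^{-c\Gamma t}$. There is thus a time $T_1=O(\Gamma^{-1}\ln(1/\Gamma))$ such that $\rho\le\Gamma^4$ for $t\ge T_1$ and $\int_{T_1}^\infty\rho\,dt\le\Gamma^3$. Integration of Eq. (4) yields

$$
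4\Gamma\int_t^\infty\frac{Y^2}{r^2}\,dt'=E_\Gamma(t)-E_s+O(\Gamma^3),\qquad t\ge T_1 .\tag{13}
$$

In particular, $E_\Gamma(t)\ge E_s-C\Gamma^3$ and $\int_{T_1}^\infty Y^2dt\le C/\Gamma$.

Call a time $t\ge T_1$ *exterior* if $z(t)$ is not in the interior of $B$. For small $\Gamma$, every exterior time satisfies

$$
\int_t^{t+1}Y^2dt'\ge c .\tag{14}
$$

Otherwise, a limit $\Gamma\to0$ would produce an equilibrium of the unperturbed system in $K_1$, outside the interior of $B$, with energy at least $E_s$. The only candidate is the center $(r_+,0)$, whose energy is lower. It follows from Eq. (14) that the exterior times are covered by at most $C/\Gamma$ intervals of length two.

It remains to bound the stays in $B$ that precede an exterior time. Measure $(a,b)$ from the saddle of the noisy system, and put $\Lambda=\lambda r_-$. In $B$,

$$
|\dot a-\Lambda a|,\ |\dot b+\Lambda b|\le\tfrac14\Lambda\max(|a|,|b|)+C\Gamma^4 .
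$$

If $|a|\ge\max(|b|,\Gamma)$, this inequality persists and $|a|$ grows at a rate of at least $\Lambda/2$. The same holds for $b$ in reversed time. In the middle of a stay longer than $C\ln(1/\Gamma)$, we therefore have $|a|,|b|\le\Gamma$, and so $E_\Gamma-E_s=O(\Gamma^2)$.

From that moment on, Eq. (13) gives $\int Y^2dt=O(\Gamma)$. By Eq. (14), no exterior time can follow. Thus at most $C/\Gamma$ stays, each of length at most $C\ln(1/\Gamma)$, lie between $T_1$ and the last exterior time. This proves the claim.

### B. Size of the basin boundary

Let $\Sigma$ be the set of states with $|\mu|\le\Gamma^4$ whose future stays in $B$. For two trajectories in $\Sigma$, put $d=\max(|\Delta a|,|\Delta b|,|\Delta\mu|)$. The leading term $2ir\mu$ in Eq. (2) is a rotation, and the dependence of Eq. (6) on $\mu$ is $O(\delta)$ here. For small $\delta$ and $\Gamma$ we thus have

$$
|\Delta\dot a-\Lambda\Delta a|,\quad |\Delta\dot b+\Lambda\Delta b|,\quad \frac{d}{dt}|\Delta\mu|\ \le\ \tfrac14\Lambda d .
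$$

If $|\Delta a|$ exceeded both other differences, it would continue to do so and would grow exponentially. This is impossible in $B$. Hence $\Sigma$ is a Lipschitz graph over a bounded set of $(b,\mu)$, with a constant independent of $\Gamma$. Its three-dimensional Hausdorff measure satisfies $\mathcal H^3(\Sigma)\le C$.

The flow over time $T$ maps $\mathcal Z$ into $\Sigma$. The vector field is uniformly Lipschitz on $K_1\times\{|\mu|\le\rho_2\}$, and the change from $(v_0,w_0,x)$ to $(z,\mu)$ is bi-Lipschitz on our compact set. Gronwall's inequality in reversed time therefore gives

$$
\mathcal H^3(\mathcal Z)\le Ce^{CT}.
$$

For a 1-Lipschitz map from a Borel set $\mathcal Z$ to $\mathbb R^3$, the integral of the number of preimages is at most $\mathcal H^3(\mathcal Z)$ [17]. Apply this to the projection that forgets $v_0$. The number $\mathcal N$ exceeds the number of preimages by at most one, so

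$$
\int_{\mathcal K}\mathcal N\,d^2w_0\,dx\le\operatorname{vol}\mathcal K+Ce^{CT}.
$$

This proves part (c). ∎

## VII. Discussion & Conclusion

We have shown that sparing a small fraction of the neurons in a reset changes the number of switching windows from one to exponentially many in $1/\Gamma$. The spared neurons act on the others as a periodic force and split the homoclinic loop. Noise removes this force only over times of order $1/\Gamma$, and the folds created in the meantime remain in the basins. If $\mathcal K$ has positive volume and $\operatorname{Im}w_0>0$ on it, parts (b) and (c) determine the mean number of windows on a doubly logarithmic scale. For fixed small $\delta>0$,

$$
\ln\langle\mathcal N\rangle_{\mathcal K}=\Gamma^{-1+o(1)}\qquad(\Gamma\to0).
$$

This limits how far the description of Ref. [5] can be simplified. A continuous projection onto the OA manifold that predicts every outcome must map the segment of resets to a curve that crosses the planar separatrix exponentially often.

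There is also an algebraic form of the obstruction. With $w=v_0+ix$, the Kuramoto-Daido order parameters just after the reset are

$$
Z_k=(1-\delta)\Big(\frac{1+iw}{1-iw}\Big)^k+\delta\Big(\frac{1+iw_0}{1-iw_0}\Big)^k .
$$

Suppose that switching occurs exactly when a real polynomial of degree $p$ in the real and imaginary parts of $Z_1,\dots,Z_n$ is positive. Its coefficients may depend on every parameter except $v_0$. Multiplication by $|1-iw|^{2np}$ turns it into a polynomial in $v_0$ of degree at most $2np$. Under the assumptions of part (b), we conclude that

$$
2np+1\ge e^{c/\Gamma}.
$$

The theorem is asymptotic: $\delta$ is small, $\Gamma$ is small depending on $\delta$, and we have not estimated the thresholds. The values $I_0=-1$, $\kappa=15/(2\pi)$ and $x=1$ of Ref. [5] satisfy our assumptions, but we make no claim about the noise level $\Gamma=1/4$ used there. We have counted windows without estimating their lengths, and we have not treated uniform reset distributions. The upper bound is an average, so it does not apply to an individual initial state, such as the low state. An upper bound for every initial state, and the exact order of $\ln\mathcal N$ within the remaining logarithmic gap, are open.
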